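# Secure Distributed Storage Without Leakage Symmetry: The Exact Region of Share Sizes and Randomness for Uniform Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file is stored on $T$ servers so that any $\tau$ of them can recover it, while $k$ colluding servers learn at most a fraction $\alpha_k$ of it. For one collusion threshold, Chou and Kliewer found the least encoder randomness and, assuming leakage symmetry, the smallest individual share. For uniform files and arbitrary $(\alpha_k)$, we remove the symmetry assumption and determine the entire region of achievable share rates and randomness rates. We also find the smallest individual share when symmetry holds only up to a tolerance $\epsilon$; the theorem of Chou and Kliewer is the case of one threshold and $\epsilon=0$. When randomness is unconstrained and the field is large enough, we show that one scheme minimizes the leakage to every coalition at once. This last result extends to arbitrary file distributions, up to additive terms that do not depend on the file. As a byproduct, we answer a question of Keshvari and Chou on the randomness needed for multilevel privacy.

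## I. Introduction

Spreading a file over several servers protects it against both failures and intrusions. Secret sharing [2], [3] gives perfect protection, but every share must then be as long as the file. Chou and Kliewer [1] quantified the storage and randomness saved when $z$ colluding servers may learn a fraction $\alpha$ of the file. Their result on individual shares assumes *leakage symmetry*: coalitions of equal size learn equally much. This assumption is restrictive when the servers differ in capacity or price, and their formula fails without it.

In this paper, every server has its own share size, the encoder has a randomness budget, and every coalition size has its own leakage budget. For uniform files, we determine exactly which combinations of rates are feasible. We then treat approximate symmetry, budgets that depend on the identity of the coalition, and nonuniform files.

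### A. Previous work

Ramp schemes [4], [5] shorten the shares by separating the privacy threshold from the reconstruction threshold. Optimal schemes for a prescribed symmetric access function are given in [6], [7]. In [1], the access function is optimized subject to one leakage constraint, and the minimum total storage and minimum randomness are also found without symmetry. Keshvari and Chou [8] consider several leakage constraints, in a model where shares are delivered with secret keys of equal length. Their bound for an individual server's message again assumes symmetry, and they leave the minimum randomness open.

Unequal shares are understood in two cases. For perfect privacy and unlimited randomness, Balasubramanian *et al.* [9] found the region of share sizes, and Hu *et al.* [10] studied the associated cost minimization. For $T=\tau$, where no server may fail, Cheng, Yeung, and Shum [11] described the region by a linear program that includes randomness and arbitrary leakage constraints. In general networks with unequal capacities, the cut-set bound on secrecy need not be achievable [12]. Nonuniform secrets have been studied under other criteria, such as min-entropy [13] and guessing [14].

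### B. Comparison to previous work

Theorem 1 replaces the single optimal point of [1] by the full region. It goes beyond [9] by allowing leakage and charging for randomness, and beyond the size-dependent case of [11] by allowing any $T\ge\tau$. For uniform files, its converse can also be obtained by applying [11] to the $\tau$ smallest shares and eliminating the auxiliary variables. The main point is that this bound remains achievable for every $T$ and for all coalition sizes simultaneously. One MDS code spread unevenly over the servers does not suffice for this.

Theorem 2 contains the main theorem of [1] and shows exactly how it degrades when symmetry is relaxed. Theorem 3 shows that the cut-set bound is tight for all coalitions simultaneously, for uniform files, large fields, and unconstrained randomness; the case $T=\tau$ is in [11]. Theorems 3 and 4 also cover nonuniform files, for which the leakage is not determined by the entropy alone.

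Several ingredients are borrowed. Our layers are polynomial ramp schemes that omit some servers, like the corner points in [9], and the underlying erasure code is a mixed-alphabet MDS code in the spirit of [15]. The greedy choice of a basis in Lemma 3 follows Cai and Yeung [16], as used in [11]. Random padding of a prefix code is a known device for zero-error ciphers; see, e.g., [17]. Han's inequality is used for secrecy converses in [9].

### C. Paper organization

Section II gives the model and recalls known results, and Section III states our results. Sections IV and V contain the achievability and converse proofs of Theorems 1–3. Section VI concludes. The appendices prove Corollary 2 and Theorem 4.

## II. Problem statement and review of known results

*Notation:* Let $\mathbb N=\{0,1,\dots\}$, $[a:b]=\{a,\dots,b\}$, and $[x]^+=\max(x,0)$. Sizes are counted in symbols of a finite field $\mathbb F_q$, and logarithms have base $q$. Taking $q$ to be a power of two gives schemes in the binary model of [1].

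### A. Problem statement

Fix $2\le\tau\le T$ and let $\mathcal T=[1:T]$. The file $F$ is a random variable with finite support $\mathcal F$.

**Definition 1.** Let $\boldsymbol\lambda\in\mathbb N^T$ and $\rho\in\mathbb N$. A $(\tau,\boldsymbol\lambda,\rho)$ *scheme* gives Server $t$ a share $M_t=e_t(F,R)\in\mathbb F_q^{\lambda_t}$, where $R$ is uniform on $\mathbb F_q^\rho$ and independent of $F$. With $M_S=(M_t)_{t\in S}$, we require
$$H(F|M_S)=0\quad\text{whenever }|S|\ge\tau.\tag{1}$$

We label the servers so that $\lambda_1\le\dots\le\lambda_T$, and write $\Lambda_j=\lambda_1+\dots+\lambda_j$, with $\Lambda_0=0$.

**Definition 2.** A *leakage profile* is a vector $\boldsymbol\alpha=(\alpha_0,\dots,\alpha_{\tau-1})$ of rationals in $[0,1]$ with $\alpha_0=0$. A scheme is *$\boldsymbol\alpha$-private* if
$$I(F;M_W)\le\alpha_{|W|}H(F)\quad\text{whenever }|W|<\tau.\tag{2}$$

The model of [1] is the *$(\alpha,z)$ profile*, where $1\le z<\tau$. It has $\alpha_k=\alpha$ for $k\in[1:z]$ and $\alpha_k=1$ for $k>z$.

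**Definition 3.** A tuple $(\ell_1,\dots,\ell_T,r)$ of nonnegative rationals is *achievable* if, for some $q$ and $n\ge1$, there is an $\boldsymbol\alpha$-private $(\tau,(n\ell_t)_{t\in\mathcal T},nr)$ scheme for $F$ uniform on $\mathbb F_q^n$.

### B. Previous results

Define
$$\ell^\star=\max_{0\le k<\tau}\frac{1-\alpha_k}{\tau-k},\qquad r^\star=\tau\ell^\star-1.\tag{3}$$
For the $(\alpha,z)$ profile,
$$\ell^\star=\max\Big(\frac{1-\alpha}{\tau-z},\frac1\tau\Big),\qquad r^\star=\frac{[z-\tau\alpha]^+}{\tau-z}.$$
For this profile, [1, Th. 1] states that, under leakage symmetry, the smallest individual share rate is $\ell^\star$ and the smallest randomness rate is $r^\star$, and that one scheme attains both. Without symmetry, the smallest total share rate is $T\ell^\star$ and the smallest randomness rate is still $r^\star$ [1, Th. 2]. For general profiles, equal share rates $\ell^\star$ are known to be achievable; see [8, Th. 13]. For $\alpha=0$ and unlimited randomness, sorted share rates are achievable if and only if $\ell_1+\dots+\ell_{\tau-z}\ge1$ [9, Th. 1].

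Our proofs do not rely on these results. We use Kraft's inequality and the conditional form of Han's inequality [18, Sec. 17.6]: if $\mathbb E_W$ averages over the $k$-subsets $W$ of a set $A$, then
$$\mathbb E_W H(X_W|Z)\ge\frac{k}{|A|}H(X_A|Z).\tag{4}$$

### C. Discussion of leakage symmetry conditions

For a rational $\epsilon\in[0,1]$, call a scheme *$\epsilon$-symmetric* if
$$|I(F;M_S)-I(F;M_{S'})|\le\epsilon H(F)\quad\text{whenever }|S|=|S'|.\tag{5}$$
The case $\epsilon=0$ is the condition of [1], [6], [7]. The case $\epsilon=1$ imposes nothing. Only Theorem 2 assumes (5).

## III. Main results

For fixed $(\boldsymbol\lambda,\rho)$ and $k\in[1:\tau-1]$, define
$$L_k(x)=\Big[k\max_{0\le j\le\tau-k}\frac{x+\rho-\Lambda_j}{\tau-j}-\rho\Big]^+.\tag{6}$$
Our first result identifies $L_k$ as the optimal worst-case leakage to $k$ servers.

**Theorem 1.**

(i) *For any file, every $(\tau,\boldsymbol\lambda,\rho)$ scheme satisfies $\Lambda_\tau\ge H(F)$ and*
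$$\max_{|W|=k}I(F;M_W)\ge L_k(H(F)),\qquad k\in[1:\tau-1].$$

(ii) *Let $q\ge T$ and $n\in[0:\Lambda_\tau]$. Let $c\in[0,\lambda_\tau]$ be the unique solution of*
$$\sum_{t=1}^{\tau}\min(\lambda_t,c)=\min(n+\rho,\Lambda_\tau).\tag{7}$$
*If $c$ is an integer, there is an explicit linear $(\tau,\boldsymbol\lambda,\rho)$ scheme such that, for every distribution of $F$ on $\mathbb F_q^n$,*
$$I(F;M_W)\le L_{|W|}(n)\quad\text{whenever }1\le|W|<\tau.$$
*For any $c$, the same bounds are achieved with at most $\tau-1$ additional random symbols.*

(iii) *A nonnegative rational tuple with $\ell_1\le\dots\le\ell_T$ is achievable if and only if $\sum_{t=1}^\tau\ell_t\ge1$ and*
$$k\sum_{t=1}^{j}\ell_t+(\tau-k-j)(1+r)\ge(\tau-j)(1-\alpha_k)\tag{8}$$
*for all $k\in[1:\tau-1]$ and $j\in[0:\tau-k]$.*

*Proof.* See Sections IV-B and V-B. ∎

In (8), the case $j=0$ bounds the randomness alone, and the case $j=\tau-k$ bounds the shares alone. The intermediate cases give the randomness that must be spent to make some shares small.

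**Example.** Take $\tau=3$, any $T\ge3$, and the $(\alpha,1)$ profile. The region is
$$r\ge\frac{1-3\alpha}{2},\qquad \ell_1+r\ge1-2\alpha,\qquad \ell_1+\ell_2\ge1-\alpha,\qquad \ell_1+\ell_2+\ell_3\ge1.$$
For $\alpha=0$, the scheme of [1] has $(\ell_1,r)=(1/2,1/2)$. The smallest share can be reduced to zero, and each symbol saved costs exactly one random symbol.

**Corollary 1.** *For every profile, the least achievable randomness rate is $r^\star$, and $(\ell^\star,\dots,\ell^\star,r^\star)$ is achievable. If the maximum in (3) is attained at some $k\ge1$, then every achievable tuple satisfies*
$$\ell_t\ge\ell^\star-\frac{\tau-k-1}{k}(r-r^\star),\qquad t\in\mathcal T.\tag{9}$$

*Proof.* The inequalities (8) with $j=0$, together with $r\ge0$, say that $r\ge r^\star$. The identity $kj+(\tau-k-j)\tau=(\tau-j)(\tau-k)$ shows that $(\ell^\star,\dots,\ell^\star,r^\star)$ satisfies (8), with equality at a maximizing $k\ge1$. Also, $\tau\ell^\star\ge1$. Subtracting the equality from (8) at $j=1$ gives (9). ∎

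Thus, for the $(\alpha,z)$ profile with $\alpha\le z/\tau$, every scheme with minimum randomness obeys the individual share bound of [1], whether or not it is symmetric.

**Corollary 2.** *In the shared-key model of [8], recalled in Appendix A, every strategy for a profile $\boldsymbol\alpha$ uses local randomness at least $r^\star H(F)$. This amount suffices at the maximum file length when the key and the file consist of whole symbols of a binary extension field with $q\ge T$.*

*Proof.* See Appendix A. ∎

This answers the question in [8, Sec. V], under the kind of divisibility convention adopted there. We next relax leakage symmetry gradually.

**Theorem 2.** *Let $\ell,r\ge0$ be rational. Prescribe the share rate $\ell$ for one server and the randomness rate $r$, and leave the other share sizes free. An $\boldsymbol\alpha$-private, $\epsilon$-symmetric scheme with these rates exists for some uniform file if and only if*
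$$\ell\ge\max_{0\le k<\tau}\frac{1-\alpha_k+\epsilon}{\tau-k}-\epsilon,\tag{10}$$
$$r\ge r^\star,\tag{11}$$
$$k\ell+(\tau-k-1)(1+r)\ge(\tau-1)(1-\alpha_k),\qquad k\in[1:\tau-1].\tag{12}$$

*Proof.* See Sections IV-C and V-C. ∎

Condition (12) follows from (10) when $k=\tau-1$, and otherwise holds for large $r$. Hence the right side of (10) is the optimal individual share rate. For the $(\alpha,z)$ profile, it equals
$$\Big[\max\Big(\frac{1-\alpha+\epsilon}{\tau-z},\frac{1+\epsilon}{\tau}\Big)-\epsilon\Big]^+.$$
When $\epsilon=0$, the pair $(\ell^\star,r^\star)$ satisfies (10)–(12), which recovers [1, Th. 1].

We now distinguish between coalitions of the same size. Let $\kappa(W)$ be the sum of the $[\tau-|W|]^+$ smallest share sizes outside $W$. Let $\imath(f)=-\log P_F(f)$ and $\nu=\lceil\log|\mathcal F|\rceil$.

**Theorem 3.**

(i) *Let $F$ be uniform on $\mathbb F_q^n$, with $n\le\Lambda_\tau$. Every scheme with share sizes $\boldsymbol\lambda$ satisfies*
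$$I(F;M_W)\ge[n-\kappa(W)]^+\quad\text{for all }W\subseteq\mathcal T.$$
*If $q\ge2^T$, one linear $(\tau,\boldsymbol\lambda,\Lambda_\tau-n)$ scheme achieves equality for all $W$.*

(ii) *For any file, every scheme with share sizes $\boldsymbol\lambda$ satisfies*
$$I(F;M_W)\ge\mathbb E\big([\imath(F)-\kappa(W)]^+\big)-\log2\quad\text{for all }W\subseteq\mathcal T.$$
*If $q\ge2^T$ and $\Lambda_\tau\ge\nu+1$, one $(\tau,\boldsymbol\lambda,\Lambda_\tau)$ scheme satisfies*
$$I(F;M_W)\le\mathbb E\big([\imath(F)-\kappa(W)]^+\big)+2\quad\text{for all }W\subseteq\mathcal T.$$

*Proof.* See Sections IV-D and V-D. ∎

Under the hypotheses of (i), with $q\ge 2^T$ and unconstrained randomness, arbitrary budgets $I(F;M_W)\le\beta_W$, with $\beta_W\ge0$, can therefore be met if and only if $\kappa(W)\ge n-\beta_W$ for all $W$. In (ii), the condition on $\Lambda_\tau$ is one symbol more than (1) requires. For $q=2^T$, the two bounds differ by $2T+1$ bits, whatever the file.

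**Example.** Let $F$ take a fixed value with probability $1-p$, and otherwise be uniform over $q^n$ other values. Then $pn\le H(F)\le pn+\log2$. For equal shares of size $\lambda$ and the $(\alpha,z)$ profile, Theorem 3(ii) gives
$$\lambda\ge\frac{(1-\alpha)n-(2\log2)/p}{\tau-z}.$$
For $\alpha\le z/\tau$ and $n\to\infty$, this is $1/p$ times $\ell^\star H(F)$. So the formula of [1] does not extend to all file distributions.

Our last result combines nonuniform files with limited randomness.

**Theorem 4.** *Let $F$ be arbitrary, let $L_k$ be defined by $(\boldsymbol\lambda,\rho)$, and set $h=\lceil\log(\nu+1)\rceil$.*

(i) *If $\lambda_{T-\tau+1}\ge\lambda_\tau$, every $(\tau,\boldsymbol\lambda,\rho)$ scheme satisfies*
$$\max_{|W|=k}I(F;M_W)\ge\mathbb E L_k(\imath(F))-\log(\tau+1),\qquad k\in[1:\tau-1].$$

(ii) *If $q\ge T$ and $\Lambda_\tau\ge\nu$, some $(\tau,(\lambda_t+h)_{t\in\mathcal T},\rho+\tau-1)$ scheme satisfies*
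$$\max_{|W|=k}I(F;M_W)\le\mathbb E L_k(\imath(F))+h+1,\qquad k\in[1:\tau-1].$$

*Proof.* See Appendix B. ∎

The hypothesis of (i) holds whenever the shares are equal, and for all share sizes when $T\ge2\tau-1$. Appendix B shows that it cannot be omitted.

## IV. Achievability proofs of Theorems 1–3

### A. Preliminary definitions

Let $q\ge T$, choose distinct $a_1,\dots,a_T\in\mathbb F_q$, and put $N=\Lambda_\tau$. For each *layer* $i\ge1$, define
$$B_i=\{t:\lambda_t<i\},\qquad d_i=[\tau-|B_i|]^+.$$
Each $B_i$ is an initial segment of $\mathcal T$, and $d_i=0$ for $i>\lambda_\tau$.

Let $V$ be the space of sequences $X=(P_i)_{i\ge1}$ of polynomials over $\mathbb F_q$ with $\deg P_i<d_i$, where $P_i=0$ if $d_i=0$. Given $X$, Server $t$ stores
$$M_t=(P_i(a_t))_{i\in[1:\lambda_t]}.$$
Let $\pi_W$ be the linear map $X\mapsto M_W$.

**Lemma 1.** *For every $W\subseteq\mathcal T$, $\dim\ker\pi_W=\kappa(W)$. In particular, $\dim V=N$, and any $\tau$ shares determine $X$.*

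*Proof.* The coalition sees $|W\setminus B_i|$ evaluations of $P_i$. Hence layer $i$ contributes
$$[d_i-|W\setminus B_i|]^+=[\tau-|W\cup B_i|]^+$$
to the dimension of the kernel. Let $D$ consist of the first $[\tau-|W|]^+$ elements of $\mathcal T\setminus W$. Both $D$ and $B_i\setminus W$ are initial segments of $\mathcal T\setminus W$, so
$$|D\setminus B_i|=[|D|-|B_i\setminus W|]^+=[\tau-|W\cup B_i|]^+.$$
Server $t$ lies outside $B_i$ for exactly $\lambda_t$ values of $i$. Summing over $i$ therefore gives $\sum_{t\in D}\lambda_t=\kappa(W)$. ∎

The layers matter. For $\tau=3$ and $\boldsymbol\lambda=(1,2,3,3)$, a single MDS code of dimension $N=6$ reveals everything to $W=\{3,4\}$. The layered code hides $\kappa(W)=1$ symbol.

**Lemma 2.** *For $n\le N$, there is a linear $(\tau,\boldsymbol\lambda,N-n)$ scheme such that, for every distribution of $F$ on $\mathbb F_q^n$,*
$$I(F;M_W)\le[n-\Lambda_{\tau-k}]^+\quad\text{whenever }|W|=k<\tau.$$
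*If $F$ is uniform, the leakages to two coalitions of equal size differ by at most $\sum_{t\le\tau}(\lambda_\tau-\lambda_t)$.*

*Proof.* List the $N$ coefficients of $X$ by increasing degree, breaking ties by layer. Fill the first $N-n$ positions with $R$ and the last $n$ with $F$. Lemma 1 gives (1).

In layer $i$, the random coefficients are those of degree less than some $r_i\le d_i$. For any $W$, put $w_i=|W\setminus B_i|$. Since Vandermonde matrices have full rank,
$$H(M_W)\le\sum_i\min(w_i,d_i),\qquad H(M_W|F)=\sum_i\min(w_i,r_i).$$
The first relation is an equality for uniform $F$. Therefore
$$I(F;M_W)\le\sum_i[\min(w_i,d_i)-r_i]^+,\tag{13}$$
with equality for uniform $F$.

If $|W|=k<\tau$, then $w_i\le k$, so the right side of (13) is at most the number of file coefficients of degree less than $k$. The coefficients of degree at least $k$ come last in the list, and their number is
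$$\sum_i[d_i-k]^+=\sum_i\big|[1:\tau-k]\setminus B_i\big|=\Lambda_{\tau-k}.$$
Hence exactly $[n-\Lambda_{\tau-k}]^+$ file coefficients have degree less than $k$.

Finally, $w_i$ varies by at most $|B_i|$ among coalitions of equal size. So does the $i$th term of (13), which vanishes for $i>\lambda_\tau$. The leakages thus differ by at most $\sum_{i\le\lambda_\tau}|B_i|=\sum_{t\le\tau}(\lambda_\tau-\lambda_t)$. ∎

### B. Achievability proof of Theorem 1

For $k\in[1:\tau-1]$ and $j\in[0:\tau-k]$, define
$$E_{k,j}(x)=\frac{k\Lambda_j+(\tau-k-j)(x+\rho)}{\tau-j}.$$
Rearranging (6) gives
$$L_k(x)=\big[x-\min_jE_{k,j}(x)\big]^+.\tag{14}$$
For $\lambda_t=n\ell_t$ and $\rho=nr$, Inequality (8) reads $E_{k,j}(n)\ge(1-\alpha_k)n$.

To save randomness, we truncate the shares. Apply Lemma 2 to the sizes $\mu_t=\min(\lambda_t,\lceil c\rceil)$, and pad the shares with zeros. This is allowed because (7) gives $\sum_{t\le\tau}\mu_t\ge n$. The scheme uses $\sum_{t\le\tau}\mu_t-n$ random symbols. By (7), this integer is at most $\rho$ if $c$ is an integer, and less than $\rho+\tau$ in any case.

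Let $j_c$ be the number of $t\le\tau$ with $\lambda_t\le c$. We distinguish two cases.

*Case 1: $j_c\ge\tau-k$.* Then
$$\sum_{t\le\tau-k}\mu_t=\Lambda_{\tau-k}=E_{k,\tau-k}(n).$$

*Case 2: $j_c<\tau-k$.* Then $c<\lambda_\tau$, so (7) reads $\Lambda_{j_c}+(\tau-j_c)c=n+\rho$. Hence
$$\sum_{t\le\tau-k}\mu_t\ge\Lambda_{j_c}+(\tau-k-j_c)c=E_{k,j_c}(n).$$

In both cases, Lemma 2 gives, for $|W|=k$,
$$I(F;M_W)\le\big[n-E_{k,\min(j_c,\tau-k)}(n)\big]^+\le L_k(n).\tag{15}$$
This proves (ii).

For (iii), the ratio $c/n$ is a rational number determined by $(\ell_1,\dots,\ell_T,r)$. Choose $n$ so that $c$, $nr$, and all $n\ell_t$ are integers. Then (8) and (15) give (2).

### C. Achievability proof of Theorem 2

Assume (10)–(12). Use the preceding scheme with
$$\boldsymbol\lambda=n(\ell,\ell+\epsilon,\dots,\ell+\epsilon),\qquad \rho=nr,$$
where $n$ makes these quantities and $c$ integers. The term $k=0$ of (10) gives $\Lambda_\tau\ge n$.

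Here $j_c\in\{0,1,\tau\}$, so the index in (15) is $0$, $1$, or $\tau-k$. For these three indices, the inequality $E_{k,j}(n)\ge(1-\alpha_k)n$ follows from (11), (12), and (10), respectively. Thus the scheme is $\boldsymbol\alpha$-private.

Since $\mu_2=\dots=\mu_\tau$, Lemma 2 bounds the difference in (5) by $\mu_\tau-\mu_1\le\epsilon n$. Thus the scheme is $\epsilon$-symmetric.

### D. Achievability proof of Theorem 3

We keep the space $V$ and replace its monomial basis by one that suits every coalition.

**Lemma 3.** *If $q\ge2^T$, then $V$ has a basis $v_1,\dots,v_N$ such that the spaces $U_s=\operatorname{span}(v_1,\dots,v_s)$ satisfy*
$$\dim\pi_W(U_s)=\min(s,N-\kappa(W))\tag{16}$$
*for all $W\subseteq\mathcal T$ and $s\in[0:N]$.*

*Proof.* Equation (16) holds for $s=0$. Suppose that it holds for some $s<N$. At most $2^T-1<q$ of the spaces $U_s+\ker\pi_W$ are proper, since $W=\emptyset$ gives $V$. Each proper one has at most $q^{N-1}$ elements, so we can choose $v_{s+1}$ outside all of them.

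If $U_s+\ker\pi_W$ is proper, adding $v_{s+1}$ raises the dimension of the image by one. Otherwise the image is already $\pi_W(V)$, whose dimension is $N-\kappa(W)$ by Lemma 1. This proves (16) for $s+1$. The case $W=\mathcal T$ shows that the vectors are independent. ∎

Take a $q$-ary prefix code for $F$ with lengths $s(f)\le N$. Extend the codeword of $F$ with random symbols to a word $(Y_1,\dots,Y_N)$, and set
$$X=\sum_{i=1}^N Y_iv_{N+1-i}.$$
Any $\tau$ shares determine $X$, hence the word, hence $F$.

Given $F=f$, the vector $X$ is uniform on a coset of $U_{N-s(f)}$. Therefore
$$\begin{aligned}
I(F;M_W)&=H(M_W)-H(M_W|F)\\
&\le N-\kappa(W)-\mathbb E\min\big(N-s(F),N-\kappa(W)\big)\\
&=\mathbb E\big([s(F)-\kappa(W)]^+\big),
\end{aligned}$$
where the inequality follows from Lemmas 1 and 3.

For (i), use the identity code, with $s(f)=n$. For (ii), take $s(f)=1+\min(\lceil\imath(f)\rceil,\nu)$. A prefix code with these lengths exists by Kraft's inequality, because
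$$\sum_f q^{-s(f)}\le\frac1q\sum_f\big(P_F(f)+q^{-\nu}\big)\le\frac2q\le1.$$
Since $s(f)\le\nu+1\le N$ and $s(f)\le\imath(f)+2$, the claim follows.

## V. Converse proofs of Theorems 1–3

### A. Two upper bounds on the equivocation

Consider any file and any $(\tau,\boldsymbol\lambda,\rho)$ scheme. For $W\subseteq\mathcal T$, let $D$ be as in the proof of Lemma 1. By (1), $F$ is a function of $(M_W,M_D)$, which gives the cut-set bound
$$H(F|M_W)\le H(M_D)\le\kappa(W).\tag{17}$$
The second bound accounts for randomness.

**Lemma 4.** *Let $k\in[1:\tau-1]$, $j\in[0:\tau-k]$, and $A\subseteq[j+1:T]$ with $|A|\ge\tau-j$. Averaging over the $k$-subsets $W$ of $A$,*
$$\mathbb E_W H(F|M_W)\le E_{k,j}(H(F)).$$

*Proof.* Put $a=\tau-j$ and $B=[1:j]$. By first averaging over the $a$-subsets of $A$, we may assume $|A|=a$. Then
$$\begin{aligned}
\mathbb E_W H(F|M_W)
&\overset{(a)}{\le}\mathbb E_W H(M_{A\cup B}|M_W)\\
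&\overset{(b)}{=}\mathbb E_W\big[H(M_B|M_W)+H(M_A|M_B)-H(M_W|M_B)\big]\\
&\overset{(c)}{\le}H(M_B)+\Big(1-\frac ka\Big)H(M_A|M_B)\\
&=\frac kaH(M_B)+\Big(1-\frac ka\Big)H(M_{A\cup B})\\
&\overset{(d)}{\le}\frac ka\Lambda_j+\Big(1-\frac ka\Big)(H(F)+\rho)=E_{k,j}(H(F)),
\end{aligned}$$
where

- (a) uses (1) and $|A\cup B|=\tau$;
- (b) uses the chain rule and $W\subseteq A$;
- (c) uses $H(M_B|M_W)\le H(M_B)$ and (4);
- (d) uses $k\le a$, $H(M_B)\le\Lambda_j$, and the fact that the shares are functions of $(F,R)$. ∎

### B. Converse proof of Theorem 1

Taking $W=\emptyset$ in (17) gives $H(F)\le\Lambda_\tau$. For each $j$, Lemma 4 with $A=[j+1:\tau]$ yields a $k$-set $W$ such that
$$I(F;M_W)\ge H(F)-E_{k,j}(H(F)).$$
By (14), this proves (i). Combining it with (2) gives (8), and hence the necessity part of (iii).

### C. Converse proof of Theorem 2

Let $t$ be the prescribed server. Conditions (11) and (12) follow from (8) with $j=0$ and $j=1$, since $r\ge0$ and $\Lambda_1\le\lambda_t$.

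For (10), write $g(S)=I(F;M_S)/H(F)$. Fix $k\in[0:\tau-1]$ and a chain $S_k\subset\dots\subset S_{\tau-1}\subseteq\mathcal T\setminus\{t\}$ with $|S_i|=i$. Since $H(M_t)\le\ell H(F)$,
$$g(S_i\cup\{t\})\le g(S_i)+\ell,\qquad k\le i\le\tau-1.$$
By (5),
$$g(S_{i+1})\le g(S_i\cup\{t\})+\epsilon,\qquad k\le i\le\tau-2.$$
Adding these inequalities and using (1) and (2), we get
$$1=g(S_{\tau-1}\cup\{t\})\le\alpha_k+(\tau-k)\ell+(\tau-k-1)\epsilon.$$
This holds for every $k$, which is (10).

### D. Converse proof of Theorem 3

The bound in (i) follows from (17). For (ii), fix $W$. Given $M_W=m$, the file is a function of $M_D$, so it lies in a set $\mathcal F_m$ with at most $q^{\kappa(W)}$ elements. Define
$$Q(f|m)=\tfrac12P_F(f)+\tfrac12q^{-\kappa(W)}\mathbf 1\{f\in\mathcal F_m\}.$$
Since $\sum_fQ(f|m)\le1$, nonnegativity of relative entropy gives
$$H(F|M_W)\le\mathbb E\big(-\log Q(F|M_W)\big)\le\log2+\mathbb E\min(\imath(F),\kappa(W)).$$
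Subtracting this from $H(F)=\mathbb E\,\imath(F)$ completes the proof.

## VI. Concluding remarks

For uniform files and leakage budgets indexed by coalition size, the achievable region is described by $O(\tau^2)$ linear inequalities in the randomness rate and the $\tau$ smallest share rates. The symmetric optimum of [1] is one point of this region, and Theorem 2 measures the gain from relaxing symmetry.

Two cases are not settled here. One is the minimum randomness for coalition-specific budgets when $T>\tau$. The other is the optimal leakage for nonuniform files with limited randomness when the hypothesis of Theorem 4(i) fails.

## Appendix A: Proof of Corollary 2

In the model of [8], the file is uniform, and the user shares a key $K_t$ with Server $t$. The keys are uniform, have a common length, and are independent of each other and of $(F,R)$. The user publishes messages $Y_t$, each a function of $(F,R,K_t)$. Server $t$ stores a function of $(Y_t,K_t)$, and any $\tau$ servers must recover $F$ from what they store. Privacy means
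$$I(F;Y_{\mathcal T},K_W)\le\alpha_{|W|}H(F),\qquad |W|<\tau.$$
Here $\alpha_k$ is the strictest constraint that applies to $k$ servers, or $1$ if none applies. The maximum file length is the key length divided by $\ell^\star$ [8, Ths. 8 and 12].

*Converse.* Take $q=2$. For each fixed value of $K_{\mathcal T}$, the messages $Y_t$ are the shares of a scheme as in Definition 1. Apply Lemma 4 with $j=0$ and $A=\mathcal T$, and average over the keys. For $k\in[1:\tau-1]$, this gives
$$\mathbb E_W H(F|Y_W,K_{\mathcal T})\le\frac{\tau-k}{\tau}(H(F)+\rho).$$
The keys outside $W$ are independent of $(F,Y_W,K_W)$, so
$$H(F|Y_W,K_{\mathcal T})=H(F|Y_W,K_W)\ge H(F|Y_{\mathcal T},K_W)\ge(1-\alpha_k)H(F).$$
Together with $\rho\ge0$, these inequalities give $\rho\ge r^\star H(F)$.

*Achievability.* Let the file have $n$ symbols and each key have $n\ell^\star$ symbols. Apply Lemma 2 with all share sizes equal to $n\ell^\star$. The scheme uses $nr^\star$ random symbols and is $\boldsymbol\alpha$-private by (3). Publish $Y_t=M_t+K_t$, and let Server $t$ store $M_t$.

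Then $Y_{\mathcal T}$ is independent of $(F,R)$, and $(Y_{\mathcal T},K_W)$ is in bijection with $(Y_{\mathcal T},M_W)$. Hence $I(F;Y_{\mathcal T},K_W)=I(F;M_W)$. ∎

## Appendix B: Proof of Theorem 4

### A. Lower bound on the leakage

Fix $k$. Let $b$ be the number of servers with $\lambda_t<\lambda_\tau$, and put $A=[b+1:T]$. By hypothesis, $|A|\ge\tau$. Let $\mathbb E_W$ average over the $k$-subsets of $A$. We first show that, for any file and any $(\tau,\boldsymbol\lambda,\rho)$ scheme,
$$\mathbb E_W H(F|M_W)\le E_{k,j}(H(F))\quad\text{for all }j\in[0:\tau-k].\tag{18}$$

For $j\le b$, this is Lemma 4. It remains to treat $b<j\le\tau-k$. The set $[1:\tau]\setminus W$ contains $[1:b]$ and at least $\tau-k-b$ servers with share size $\lambda_\tau$. Hence $\kappa(W)=\Lambda_{\tau-k}$, and (17) gives (18) for $j=\tau-k$.

For $b\le j\le\tau-k$, we have $\Lambda_j=\Lambda_\tau-(\tau-j)\lambda_\tau$, so
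$$E_{k,j}(x)=x+\rho-k\lambda_\tau-k\,\frac{x+\rho-\Lambda_\tau}{\tau-j}.$$
This is monotone in $j$. Thus the cases $j=b$ and $j=\tau-k$ imply the remaining ones, and (18) holds.

By (14), $\psi(x)=x-L_k(x)$ is the minimum of the identity and the functions $E_{k,j}$. Denote these at most $\tau+1$ nondecreasing affine functions by $\psi_u$. Let $J$ be the first index $u$ with $\psi_u(\imath(F))=\psi(\imath(F))$.

Since $J$ is a function of $F$, the encoders still form a $(\tau,\boldsymbol\lambda,\rho)$ scheme conditionally on $J=u$. Therefore
$$\begin{aligned}
\mathbb E_W H(F|M_W,J=u)
&\overset{(a)}{\le}\psi_u\big(H(F|J=u)\big)\\
&\overset{(b)}{\le}\psi_u\big(\mathbb E(\imath(F)|J=u)\big)\\
&\overset{(c)}{=}\mathbb E\big(\psi(\imath(F))\,|\,J=u\big),
\end{aligned}$$
where

- (a) is (18), or is immediate if $\psi_u$ is the identity;
- (b) uses $P_{F|J}(f|u)\ge P_F(f)$ on the conditional support;
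- (c) uses the definition of $J$ and the fact that $\psi_u$ is affine.

Averaging over $u$ and using $H(F|M_W)\le H(J)+H(F|M_W,J)$, we get
$$\mathbb E_W H(F|M_W)\le\log(\tau+1)+H(F)-\mathbb EL_k(\imath(F)).$$
This proves (i).

### B. Upper bound on the leakage

Let $G=\min(\lceil\imath(F)\rceil,\nu)$. At most $q^n$ files have $G=n$. This is clear for $n=\nu$, and for $n<\nu$ each such file has probability at least $q^{-n}$.

When $G=n$, map the file injectively into $\mathbb F_q^n$, encode it by Theorem 1(ii), and append $n$ to every share using $h$ symbols. Any $\tau$ servers recover $F$. For $|W|=k$,
$$I(F;M_W)\le H(G)+I(F;M_W|G)\le h+\mathbb EL_k(G).$$
By (6), $L_k$ is nondecreasing with slope at most one. Since $G\le\imath(F)+1$, (ii) follows. ∎

### C. The hypothesis of (i) cannot be omitted

Take $T=\tau=2$, $\rho=0$, and $\boldsymbol\lambda=(n,3n)$. Let $F$ be, with equal probabilities, a uniform word of length $n$ or a uniform word of length $3n$. Then $L_1(x)=\max(x/2,x-n)$, so $\mathbb EL_1(\imath(F))\ge5n/4$.

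Give the first $n$ symbols to Server 1. Give Server 2 a length flag and the remaining symbols, padded with zeros. Each share has entropy at most $n+\log2$, so the bound in (i) fails for large $n$.
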